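\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On EFX Allocations with One Low Value\\ and a Narrow Band of High Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider how to divide $m$ indivisible goods among $n$ additive agents so that the result is envy-free up to any good (EFX).
Jin and Tao, and independently Byrka, Malinka and Ponitka, proved that this is always possible when each agent uses only two values.

We show that the higher of the two values can be replaced by an interval as wide as the lower value.
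If every value of agent $i$ lies in $\{\ell_i\}\cup[h_i,h_i+\ell_i]$ for some $h_i\ge\ell_i\ge0$, then a complete EFX allocation exists and can be found in polynomial time.
The number of agents, the number of distinct values and the ratios $h_i/\ell_i$ are unrestricted.
This class contains both personalized bi-valued utilities and utilities whose values lie within a factor of two.

As a consequence, EFX allocations exist for tri-valued utilities with values $a>b>c$ whenever $a\le b+c$, even if each agent has her own triple.
For a common triple with $a>b+c$, the same algorithm violates EFX by at most $a-b-c$; exact EFX remains open there.
We do not guarantee Pareto-optimality.
\end{abstract}

\section{Introduction}
\label{sec:intro}
When goods cannot be split, some envy among the agents who receive them is unavoidable.
A basic question in fair division is how small this envy can be made.

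\paragraph{Envy-freeness up to any good.}
An allocation is \emph{envy-free up to any good} (EFX) if no agent prefers a proper subset of another agent's bundle to her own bundle~\citep{caragiannis2019}.
Such allocations exist for two agents~\citep{plaut2020} and for three additive agents~\citep{chaudhury2024}.
They can fail to exist for submodular utilities~\citep{akrami2026}.
For additive utilities and arbitrarily many agents the question is open, and one line of attack restricts the values that single goods may take.

\paragraph{Two values and three values.}
\citet{amanatidis2021} settled two such cases, with two different algorithms.
They used \emph{Match\&Freeze} for \emph{bi-valued} utilities, where all values come from one common pair.
They used a modified round-robin procedure for \emph{interval} utilities, where the values of each agent $i$ lie in some interval $[x_i,2x_i]$.
\citet{jin2025} and \citet{byrka2025} extended the first result to \emph{personalized bi-valued} utilities, where each agent has her own pair.

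The next case is that of \emph{tri-valued} utilities, with values $a>b>c\ge0$.
Here $2/3$-approximate EFX allocations are known to exist~\citep{amanatidis2024}.
To our knowledge, the only triples for which exact EFX was known in every instance are those with $a\le2c$, which are interval utilities.
Even the values $\{1,2,3\}$ fall outside these results.

\paragraph{Personalized banded utilities.}
We call the utility of agent $i$ \emph{banded} if it is additive and there are $h_i\ge\ell_i\ge0$ with
\[
u_i(g)\in\{\ell_i\}\cup[h_i,\,h_i+\ell_i]\qquad\text{for every good }g.
\]
Thus each agent has a default value for ordinary goods.
The goods she singles out may be worth arbitrarily more, and may differ from one another by up to the default value.
Both parameters, and the set of goods singled out, depend on the agent.
Using only the point $h_i$ of the band gives personalized bi-valued utilities.
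Taking $h_i=\ell_i$ gives interval utilities.

\subsection{Our Results}
\label{sec:results}
Our main result is that every instance with banded utilities has a complete EFX allocation, and that one can be computed in polynomial time (Theorem~\ref{thm:main}).
This strictly generalizes the EFX theorem of \citet{jin2025} and \citet{byrka2025}.
It also covers both cases of \citet{amanatidis2021} with a single algorithm, and allows agents of the two kinds in the same instance.

The theorem settles tri-valued utilities whose values satisfy the triangle inequality $a\le b+c$ (Corollary~\ref{cor:tri}).
Examples are $\{1,2,3\}$ and $\{1,k,k+1\}$ for arbitrarily large $k$.
If $a$ is normalized to $1$, these triples cover half of the region $0\le c<b<1$ by area, while the condition $a\le2c$ covers a quarter.

We obtain the theorem from a bound for bands of any width.
Suppose that every value is at least $\ell$, and that each agent's values above $\ell$ differ by at most $\Delta$.
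Then our allocation violates EFX by at most $\max\{0,\Delta-\ell\}$, independently of $n$ and $m$ (Theorem~\ref{thm:error}).

Finally, when all $\ell_i$ are positive, the main theorem extends to submodular utilities in which an agent enjoys the value above $\ell_i$ on only a limited number of goods (Theorem~\ref{thm:capacity}).

\subsection{Related Work}
\paragraph{Stronger guarantees for two values.}
Recent work on personalized bi-valued utilities has kept the utility class fixed and improved the guarantee.
For positive values, \citet{davidiuk2027} compute an EFX and Pareto-optimal allocation in polynomial time, answering a question of \citet{jin2025}.
\citet{zhang2026} obtains exact maximin shares, and \citet{hosseini2026} combine EFX with an ordinal maximin share guarantee.
We keep the guarantee fixed and enlarge the class, so our theorem neither implies nor follows from these results.
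For positive additive utilities in general, EFX and Pareto-optimality are incompatible~\citep{mahabadi2026}.

\paragraph{Techniques we build on.}
Allocating goods in rounds of matchings, and pausing an agent who wins a contested good, are the ideas of Match\&Freeze~\citep{amanatidis2021}.
The versions of \citet{jin2025} and \citet{byrka2025} favor agents with larger value ratios in each matching.
Repeated maximum-weight matchings, together with a telescoping bound on the payments that remove envy, come from the work of \citet{brustle2020} on subsidies.
Proposition~\ref{prop:price} is their argument written in terms of dual variables.
Serving the agent who has spent least is a standard rule in market algorithms~\citep{barman2018}.
Slots for unspecified low goods, and a single level that certifies all EFX comparisons, appear in \citet{davidiuk2027}.
Our new step is to turn the dual prices of the matchings into fractional delays, in such a way that the allocation can be stopped after any number of goods.

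\section{Preliminaries}
\label{sec:prelim}
Write $[k]=\{1,\ldots,k\}$.
The agents form the set $N=[n]$, and the goods form a set $M$ of size $m\ge1$.
Agent $i$ has a utility function $u_i\colon 2^M\to\mathbb R_{\ge0}$.
Except in Sect.~\ref{sec:capacity}, it is additive: $u_i(S)=\sum_{g\in S}u_i(g)$.
Statements about running time assume rational values.

An \emph{allocation} $\mathbf X=(X_1,\ldots,X_n)$ is a partition of all of $M$ into possibly empty bundles.
It is \emph{EFX} if
\[
u_i(X_j\setminus\{g\})\le u_i(X_i)\qquad\text{for all }i,j\in N\text{ and }g\in X_j.
\]
This includes goods $g$ of value zero.

We first reduce banded utilities to a normal form.

\begin{lemma}[Normalization]
\label{lem:normal}
Given banded utilities $\{u_i\}$, we can compute in polynomial time additive utilities $\{u_i'\}$ with the following properties.
\begin{enumerate}
\item Every value $u_i'(g)$ is at least $1$, and any two values of the same agent that exceed $1$ differ by at most $1$.
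\item Every allocation that is EFX for $\{u_i'\}$ is EFX for $\{u_i\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\lambda=\min_g u_i(g)$, so that $\lambda\ge\ell_i$.
All values of agent $i$ above $\lambda$ lie in her band, so they differ by at most $\ell_i\le\lambda$.
If $\lambda>0$, take $u_i'=u_i/\lambda$.

If $\lambda=0$, all positive values of agent $i$ are equal.
Let $\nu(S)$ count the goods of $S$ that have positive value for her, and take $u_i'(S)=|S|+m\,\nu(S)$.
The single values are then $1$ and $m+1$.
If $u_i(S)>u_i(S')$, then $\nu(S)\ge\nu(S')+1$, and so $u_i'(S)\ge1+m+m\,\nu(S')>u_i'(S')$.
Hence a violation of EFX under $u_i$ is also a violation under $u_i'$.
\end{proof}

The only external result we need is duality for weighted bipartite matching~\citep[see][Chapter~17]{schrijver2003}.

\begin{lemma}[Matching duality]
\label{lem:dual}
Given a bipartite graph with nonnegative edge weights, one can compute in polynomial time a maximum-weight matching and nonnegative numbers on the vertices such that:
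\begin{enumerate}
\item the numbers at the two ends of each edge sum to at least its weight;
\item equality holds for every edge of the matching; and
\item every unmatched vertex has the number zero.
\end{enumerate}
\end{lemma}

\section{On EFX Allocations}
\label{sec:efx}
We now state our main result and its consequence for three values.

\begin{theorem}
\label{thm:main}
Suppose that the utilities are additive, and that for each agent $i$ there are $h_i\ge\ell_i\ge0$ with $u_i(g)\in\{\ell_i\}\cup[h_i,h_i+\ell_i]$ for all $g\in M$.
Then an EFX allocation exists and can be computed in polynomial time.
\end{theorem}

\begin{corollary}
\label{cor:tri}
Suppose that the utilities are additive, and that the values of each agent $i$ lie in $\{a_i,b_i,c_i\}$, where $a_i\ge b_i\ge c_i\ge0$ and $a_i\le b_i+c_i$.
Then an EFX allocation exists and can be computed in polynomial time.
\end{corollary}
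\begin{proof}
Apply Theorem~\ref{thm:main} with $\ell_i=c_i$ and $h_i=b_i$.
\end{proof}

By Lemma~\ref{lem:normal}, Theorem~\ref{thm:main} follows from the case $\ell=\Delta=1$ of the next theorem.

\begin{theorem}
\label{thm:error}
Let $\ell,\Delta\ge0$.
Suppose that the utilities are additive, that $u_i(g)\ge\ell$ for all $i$ and $g$, and that any two values of the same agent that exceed $\ell$ differ by at most $\Delta$.
Then Algorithm~\ref{alg:mps} computes in polynomial time an allocation $\mathbf X$ with
\[
u_i(X_j\setminus\{g\})\le u_i(X_i)+\max\{0,\Delta-\ell\}\qquad\text{for all }i,j\in N\text{ and }g\in X_j.
\]
\end{theorem}

For tri-valued utilities with a common triple $a>b>c\ge0$, taking $\ell=c$ and $\Delta=a-b$ gives the error $\max\{0,a-b-c\}$.

For the rest of this section, we assume the hypotheses of Theorem~\ref{thm:error} and put $\varepsilon=\max\{0,\Delta-\ell\}$.
The \emph{bonus} of good $g$ for agent $i$ is $v_i(g)=u_i(g)-\ell\ge0$.
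The good is \emph{large} for her if $v_i(g)>0$.

\subsection{Technical Overview}
Match\&Freeze treats all large goods of an agent as interchangeable.
Once their values differ, an agent can lose a little in every round, and these losses may add up.
Freezing the envied agent is not an obvious remedy: if she still has large goods available, she will come to envy those who receive them during her pause.
Our algorithm, \emph{Match\&Price\&Schedule}, avoids both problems in three steps.

\begin{enumerate}
\item \textbf{Matching step.}
We repeatedly remove a maximum-weight matching between the agents and their large goods.
This gives each agent a list of goods, of which she will receive an initial part.

\item \textbf{Pricing step.}
Duality attaches a price to each matched good.
The prices on an agent's list, leaving out the last one, sum to at most $\Delta$.
The last price may be huge, but after that round none of her large goods remain.

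\item \textbf{Scheduling step.}
Each agent has a sequence of slots.
Filling a slot delays her next slot by $\ell$ plus the price of the matched good, if there is one.
We fill the $m$ earliest slots.
\end{enumerate}

When $\Delta\le\ell$, an agent who has not reached the end of her list is never delayed by more than one round in total.
Long pauses therefore affect only agents to whom all remaining goods are worth exactly $\ell$.

\subsection{Match\&Price\&Schedule Method}
\label{sec:method}
The matching and pricing steps run for rounds $t=1,\ldots,m$.
Let $R_t$ be the set of goods still available at the start of round $t$, with $R_1=M$.
Join agent $i$ to each good $g\in R_t$ that is large for her by an edge of weight $v_i(g)$.
Lemma~\ref{lem:dual} gives a matching, a \emph{surplus} $y_i^t\ge0$ for each agent, and a \emph{price} $\pi_g^t\ge0$ for each $g\in R_t$.
Removing the matched goods from $R_t$ leaves $R_{t+1}$.
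We have
\begin{equation}
\label{eq:dual}
v_i(g)\le y_i^t+\pi_g^t\qquad\text{for all }i\in N\text{ and }g\in R_t,
\end{equation}
since the left-hand side is zero for pairs that are not edges.

If agent $i$ is matched in round $t$, let $g_i^t$ be her good and $p_i^t$ its price.
Then
\begin{equation}
\label{eq:tight}
v_i(g_i^t)=y_i^t+p_i^t.
\end{equation}
If she is unmatched, then $y_i^t=0$, and we set $p_i^t=0$.
Let $k_i$ be the number of rounds in which she is matched.
Proposition~\ref{prop:rounds} below shows that these are the rounds $1,\ldots,k_i$.

\begin{definition}[Slots]
\label{def:slots}
A \emph{slot} is a pair $(i,s)$ with $i\in N$ and $s\in[m+1]$.
It is \emph{reserved} if $s\le k_i$.
Its \emph{expenditure} $e_i(s)$ and its \emph{opening time} $\tau_i(s)$ are
\[
e_i(s)=(s-1)\ell+\sum_{t<s}p_i^t,
\qquad
\tau_i(s)=
\begin{cases}
\min\{e_i(s),\,s\ell\}&\text{if }s\le k_i,\\
e_i(s)&\text{otherwise.}
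\end{cases}
\]
\end{definition}

The minimum matters only for wide bands.
When $\Delta\le\ell$, we will see that $\tau_i(s)=e_i(s)$ for every slot.

\begin{algorithm}[tb]
\caption{Match\&Price\&Schedule$(N,M,\{u_i\}_{i\in N},\ell)$}
\label{alg:mps}
\begin{algorithmic}[1]
\STATE $R_1\leftarrow M$
\FOR{$t=1,\ldots,m$}
  \STATE Compute a maximum-weight matching between $N$ and $R_t$ on the edges with $v_i(g)>0$
  \STATE Record the matched goods $g_i^t$ and their prices $p_i^t$ from Lemma~\ref{lem:dual}
  \STATE $R_{t+1}\leftarrow R_t$ without the matched goods
\ENDFOR
\STATE Sort the slots $(i,s)$ by $\tau_i(s)$, breaking ties by smaller $s$ and then by smaller $i$
\STATE Select the first $m$ slots
\STATE Put $g_i^s$ into each selected reserved slot $(i,s)$
\STATE Put the remaining goods arbitrarily into the other selected slots, one in each \label{line:fill}
\RETURN the allocation in which $X_i$ consists of the goods in the slots of agent $i$
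\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:mps} gives the whole procedure.
The goods $g_i^s$ are distinct and exactly $m$ slots are selected, so line~\ref{line:fill} has as many goods as slots.
We call the goods placed in that line \emph{fillers}.
A filler may be large for some agents, including the one who receives it.

\subsection{Properties of the Rounds and the Schedule}
We begin with two facts about the matchings.

\begin{proposition}
\label{prop:rounds}
For every agent $i$, the following hold.
\begin{enumerate}
\item[(a)] If $t\in[m]$ and $g\in R_{t+1}$, then $v_i(g)\le y_i^t$.
\item[(b)] Agent $i$ is matched exactly in rounds $1,\ldots,k_i$. In particular, $y_i^t=p_i^t=0$ for $t>k_i$.
\end{enumerate}
\end{proposition}
\begin{proof}
A good of $R_{t+1}$ is unmatched in round $t$, so its price in that round is zero.
Thus (a) follows from~\eqref{eq:dual}.
If agent $i$ is unmatched in round $t$, then $y_i^t=0$.
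By (a), no good of $R_{t+1}$ is large for her, so she has no edges in later rounds.
This proves (b).
\end{proof}

The next proposition is the only place where the width of the band is used.

\begin{proposition}
\label{prop:price}
If $1\le s\le k_i$, then $\sum_{t<s}p_i^t\le\Delta$.
\end{proposition}
\begin{proof}
For $t<s$, the good $g_i^{t+1}$ belongs to $R_{t+1}$.
By~\eqref{eq:tight} and Proposition~\ref{prop:rounds}(a),
\[
p_i^t=v_i(g_i^t)-y_i^t\le v_i(g_i^t)-v_i(g_i^{t+1}).
\]
Summing over $t<s$ gives the bound $v_i(g_i^1)-v_i(g_i^s)$.
Both goods are large for agent $i$, so this is at most $\Delta$.
\end{proof}

We turn to the schedule.

\begin{proposition}
\label{prop:times}
The opening times have the following properties.
\begin{enumerate}
\item[(a)] $\tau_i(s)\ge(s-1)\ell$ for every slot, and $\tau_i(s)\le s\ell$ for every reserved slot.
\item[(b)] $e_i(s)-\varepsilon\le\tau_i(s)\le e_i(s)$ for every slot.
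\item[(c)] $\tau_i(s)\le\tau_i(s+1)$ for all $s\in[m]$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (a) and the upper bound in (b) follow from Definition~\ref{def:slots}, because prices are nonnegative.
For a reserved slot, Proposition~\ref{prop:price} gives $e_i(s)\le(s-1)\ell+\Delta\le s\ell+\varepsilon$.
This proves the lower bound in (b), which is trivial for other slots.

For (c), if $s\le k_i$, then $\tau_i(s)\le s\ell\le\tau_i(s+1)$ by (a).
If $s>k_i$, then $\tau_i(s)=e_i(s)\le e_i(s+1)=\tau_i(s+1)$.
\end{proof}

Let $s_i=|X_i|$, and let $z$ be the opening time of the last selected slot.
By Proposition~\ref{prop:times}(c) and the tie-breaking rule, the selected slots of agent $i$ are $(i,1),\ldots,(i,s_i)$.
The slot $(i,s_i+1)$ exists because $s_i\le m$, and it is not selected.
Hence
\begin{equation}
\label{eq:level}
z\le\tau_i(s_i+1),\qquad\text{and}\qquad\tau_i(s_i)\le z\ \text{ if }s_i\ge1.
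\end{equation}
Let $L=\max_i s_i$ be the size of a largest bundle.
The schedule carries out the first $L-1$ matchings in full.

\begin{proposition}
\label{prop:prefix}
Every agent $i$ has $s_i\ge\min\{k_i,L-1\}$, and every filler belongs to $R_L$.
\end{proposition}
\begin{proof}
Some slot $(j,L)$ is selected.
Let $(i,s)$ be a reserved slot with $s\le L-1$.
Proposition~\ref{prop:times}(a) gives
\[
\tau_i(s)\le s\ell\le(L-1)\ell\le\tau_j(L).
\]
Since $s<L$, the slot $(i,s)$ precedes $(j,L)$ even if the times are equal.
It is therefore selected, which proves the first claim.

A good outside $R_L$ equals $g_i^s$ for some $i$ and some $s\le L-1$.
It is placed in the selected slot $(i,s)$, so it is not a filler.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:error}}
\label{sec:proof}
For each agent $i$, let
\[
Y_i=\sum_{t<L}y_i^t
\]
be her total surplus in the first $L-1$ rounds.
We compare both sides of the EFX inequality with $z+Y_i$.

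\subsubsection{An Agent's Own Bundle}
\begin{lemma}
\label{lem:own}
For every agent $i$, we have $u_i(X_i)\ge z+Y_i$.
\end{lemma}
\begin{proof}
By~\eqref{eq:tight}, the good in a selected reserved slot $(i,t)$ has bonus $y_i^t+p_i^t$.
For her other selected slots, $y_i^t+p_i^t=0$ and the bonus is nonnegative.
Thus
\[
u_i(X_i)\ \ge\ s_i\ell+\sum_{t\le s_i}(y_i^t+p_i^t)\ =\ e_i(s_i+1)+\sum_{t\le s_i}y_i^t.
\]
We have $e_i(s_i+1)\ge\tau_i(s_i+1)\ge z$ by Proposition~\ref{prop:times}(b) and~\eqref{eq:level}.
By Proposition~\ref{prop:rounds}(b), only rounds $t\le\min\{k_i,L-1\}$ contribute to $Y_i$.
By Proposition~\ref{prop:prefix}, all of these rounds satisfy $t\le s_i$.
Hence the last sum is at least $Y_i$.
\end{proof}

\subsubsection{A Bundle with One Good Removed}
The removed good need not be the last one received.
The following lemma handles this by charging later goods to the rounds that the removal leaves vacant.

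\begin{lemma}
\label{lem:subset}
Let $i,j\in N$, and let $S$ be a proper subset of $X_j$ with $|S|=q$.
Then
\[
\sum_{g\in S}v_i(g)\le\sum_{t\le q}(y_i^t+p_j^t).
\]
\end{lemma}
\begin{proof}
For $t\le s_j$, let $x_t$ be the good in slot $(j,t)$.
Either $x_t=g_j^t$, or $x_t$ is a filler and lies in $R_L$ by Proposition~\ref{prop:prefix}.
As $t\le L$, we have $x_t\in R_t$ in both cases.

Assign the goods of $S$ bijectively to the rounds $1,\ldots,q$ as follows.
A good $x_t\in S$ with $t\le q$ is assigned to round $t$.
The other goods of $S$ are assigned to the remaining rounds in any order.
It suffices to show that the good $g$ assigned to round $t$ has $v_i(g)\le y_i^t+p_j^t$.
There are three cases.
\begin{itemize}
\item If $g=x_t=g_j^t$, the inequality is~\eqref{eq:dual}.
\item If $g=x_t$ is a filler, then $g\in R_L\subseteq R_{t+1}$, because $t\le q<s_j\le L$.
\item If $g=x_{t'}$ with $t'>q$, then $g\in R_{t'}\subseteq R_{t+1}$.
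\end{itemize}
In the last two cases, Proposition~\ref{prop:rounds}(a) gives $v_i(g)\le y_i^t\le y_i^t+p_j^t$.
\end{proof}

Now fix $i,j\in N$ and $g\in X_j$.
Apply Lemma~\ref{lem:subset} to $S=X_j\setminus\{g\}$, and use $s_j\le L$:
\begin{equation}
\label{eq:upper}
u_i(X_j\setminus\{g\})\ \le\ (s_j-1)\ell+\sum_{t<s_j}(y_i^t+p_j^t)\ \le\ e_j(s_j)+Y_i.
\end{equation}
By Proposition~\ref{prop:times}(b) and~\eqref{eq:level}, we have $e_j(s_j)\le\tau_j(s_j)+\varepsilon\le z+\varepsilon$.
Together with Lemma~\ref{lem:own}, this gives
\[
u_i(X_j\setminus\{g\})\ \le\ z+Y_i+\varepsilon\ \le\ u_i(X_i)+\varepsilon.
\]

The algorithm solves $m$ weighted matching problems, all with weights taken from the input, and sorts $n(m+1)$ slots.
It therefore runs in polynomial time.
This proves Theorem~\ref{thm:error}, and hence Theorem~\ref{thm:main}.
\qed

\section{On Utilities with Capacities}
\label{sec:capacity}
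An agent may have use for only a limited number of her large goods.
Given $\ell_i>0$, bonuses $v_i(g)\ge0$ and an integer capacity $\kappa_i\ge1$, consider the submodular utility
\begin{equation}
\label{eq:capacity}
u_i(S)=\ell_i|S|+\max\Bigl\{\sum_{g\in T}v_i(g):T\subseteq S,\ |T|\le\kappa_i\Bigr\}.
\end{equation}
It is additive when $\kappa_i\ge m$.

\begin{theorem}
\label{thm:capacity}
Suppose that every utility is given in the form~\eqref{eq:capacity} with $\ell_i>0$.
Suppose also that, for each agent $i$ with $\kappa_i\ge2$, any two of her positive bonuses differ by at most $\ell_i$.
Then an EFX allocation exists and can be computed in polynomial time.
\end{theorem}
\begin{proof}
Rescale the utilities so that every $\ell_i$ equals $1$.
Run Algorithm~\ref{alg:mps} with $\ell=1$ and the given bonuses, but give agent $i$ no edges in rounds $t>\kappa_i$.
We follow the analysis above with $\Delta=1$ and $\varepsilon=0$.

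For agent $i$, inequality~\eqref{eq:dual} and Proposition~\ref{prop:rounds}(a) now hold in rounds $t\le\kappa_i$.
She is unmatched in all later rounds, so Proposition~\ref{prop:rounds}(b) still holds, with $k_i\le\kappa_i$.
The proof of Proposition~\ref{prop:price} uses only rounds $t<k_i$, and its sum is empty when $\kappa_i=1$.
Propositions~\ref{prop:price}, \ref{prop:times} and~\ref{prop:prefix} therefore remain valid.
So does Lemma~\ref{lem:own}, because agent $i$ has at most $\kappa_i$ reserved slots and can count all of their bonuses.

The proof of Lemma~\ref{lem:subset} uses~\eqref{eq:dual} and Proposition~\ref{prop:rounds}(a) only for agent $i$ and rounds $t\le q$.
Hence that lemma holds whenever $q\le\kappa_i$.
Apply it to a set $T\subseteq X_j\setminus\{g\}$ that attains the maximum in~\eqref{eq:capacity}.
Since $|T|\le s_j-1$ and all surpluses and prices are nonnegative, we again obtain~\eqref{eq:upper}.
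Thus $u_i(X_j\setminus\{g\})\le z+Y_i\le u_i(X_i)$.
\end{proof}

\section{Discussions and Future Work}
We have shown that EFX allocations still exist when the higher of an agent's two values is widened into a band no wider than her lower value.
The main remaining case for three values is $a>b+c$.
The following instance shows that our analysis cannot be improved to cover it.

\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
good & 1 & 2 & 3 & 4\\
\hline
agent 1 & $a$ & $b$ & $b$ & $b$\\
\hline
agent 2 & $a$ & $b$ & $c$ & $c$\\
\hline
\end{tabular}
\end{center}

With $\ell=c$, one maximum-weight matching in the first round gives good~1 to agent~1 and good~2 to agent~2.
Suppose that $b+c<a<2b$, and that this matching is kept.
If agent~1 receives another good, then agent~2 has utility at most $b+c$.
She values agent~1's bundle at $a$ or more after that good is removed, so EFX is violated by at least $a-b-c$.
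This matches the bound of Theorem~\ref{thm:error}.
If agent~1 receives nothing more, she has utility $a$ and values any two of agent~2's three goods at $2b>a$.
Hence no completion of this matching is EFX.

The instance does have an EFX allocation: give agent~2 only good~1, together with good~3, and give agent~1 goods~2 and~4.
So the example limits only the method.
An algorithm for wider bands will have to look ahead when it assigns a contested good, or revise such assignments later.

Two further questions remain.
First, can the low value also be widened into an interval?
Lemma~\ref{lem:own} relies on a paused agent having zero surplus in the rounds she misses, and this can fail when her low values differ.
Second, our allocation need not be Pareto-optimal.
We do not know whether the theorem of \citet{davidiuk2027} extends to positive banded utilities, even for the values $\{1,2,3\}$.

\end{document}
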